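# A Short Proof of the Closed-Form Predictors for Overparameterized Learning Under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Mor and Carmon (2025) base their model of class-imbalanced linear classification on a closed-form solution to a multiclass margin problem. We prove this formula by completing one square, with no symmetry reduction, elimination of variables, differentiation or dual problem. The published statement needs a correction: with three or more classes and a learned bias, it is false for some margins. Our argument proves it in every case where it is true and identifies those cases by an explicit sign condition. We also show that the correction does not affect the model's asymptotic worst-class error.

## 1 Introduction

A classifier that fits an imbalanced training set perfectly may still perform badly on the rare classes. For linear models on separable data, one can study this effect through margin problems, because gradient descent on cross-entropy converges in direction to the maximum margin (MM) predictor (Soudry et al., 2018). Common remedies modify that predictor. Margin adjustment (MA) and class-dependent temperature (CDT) change its constraints (Ye et al., 2020; Kini et al., 2021; Behnia et al., 2023), and post-hoc logit adjustment (LA) shifts its bias (Menon et al., 2021).

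Mor and Carmon (2025) compare these methods on a Gaussian mixture by replacing the kernel matrix with its mean. Their main theorem (Theorem 4.1 there) gives the resulting MA predictor in closed form, and their error formulas and tuning rules for MA, MM and LA all derive from it. Its proof reduces the problem by symmetry, assumes that every constraint is tight, and solves for the variables in stages. The tightness assumption is not verified.

**Our contribution.** We replace that derivation with one identity, which writes the objective as a constant, plus a square, plus a weighted sum of constraint slacks.

1. The identity gives a short, self-contained proof of the MA formula for all class sizes, signal strengths and bias penalties (Theorem 4.1). The same calculation proves the CDT formula (Theorem 4.5).
2. The signs of the weights decide whether the tightness assumption is correct. It can fail, so the published claim for *all* positive margins cannot be proved. We give a counterexample and a necessary and sufficient condition.
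3. The condition holds without a bias, for two classes, for MM and LA, and for Mor and Carmon's tuned margins in high dimension (Proposition 4.2).
4. For the remaining margins and any positive bias penalty, we characterize the true solution and show that the closed form still gives its limiting worst-class error in the model (Propositions 4.3 and 4.4). The main proof does not use these complements.

**Paper organization.** Sections 2 and 3 set up the problem and the approximation. Section 4 states the results, and Section 5 discusses earlier work and limitations. Appendix A proves the two theorems, and Appendix B proves the complements.

## 2 Preliminaries

**Notation.** We follow the notation of Mor and Carmon. The $i$-th entry of a vector $v$ is $v_{[i]}$. The standard basis of $\mathbb R^c$ is $e_1,\dots,e_c$, and $\mathbf 1$ is the all-ones vector. The training set $(x_j,y_j)_{j\in[N]}$ has $c\ge2$ classes, with $N_i\ge1$ examples in class $i$. We write $\bar x_i=\sum_{j:y_j=i}x_j$.

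### 2.1 Learning methods

A linear predictor $(W,b)$ gives class $y$ the score $w_y^\top x+b_{[y]}$. Given margins $\delta\in(0,\infty)^c$ and a bias penalty $\rho\in[0,\infty]$, the MA predictor solves

$$
\min_{W,b}\ \|W\|_F^2+\rho\|b\|^2
\quad\text{subject to}\quad
(w_{y_j}-w_k)^\top x_j+b_{[y_j]}-b_{[k]}\ge\delta_{y_j}\quad(j\in[N],\ k\ne y_j).
\tag{1}
$$

When $\rho=\infty$, we fix $b=0$, drop the bias terms and read $1/\infty$ as $0$. When $\rho=0$, we identify biases that differ by a multiple of $\mathbf 1$, since they have the same objective, margins and predictions.

MM is the case $\delta=\mathbf 1$, and LA subtracts a fixed vector from the MM bias. CDT, which we consider for $\rho=\infty$, uses the constraints $(w_{y_j}/\delta_{y_j}-w_k/\delta_k)^\top x_j\ge1$.

### 2.2 Data model

The examples are independent, with $x_j\sim\mathcal N(\mu_{y_j},\sigma^2I_d)$, where $\sigma>0$ and the means $\mu_1,\dots,\mu_c$ are orthogonal. Put

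$$
\xi_i=\|\mu_i\|^2+\frac{\sigma^2d}{N_i},\qquad M=\sum_{i=1}^c\frac1{\xi_i}.
$$

Statements about large $d$ use the scaling

$$
\sigma^2=1/d,\qquad \|\mu_i\|^2=s_i/\sqrt d,
\tag{2}
$$

with $s_i$ and $N_i$ fixed. The two theorems do not need this scaling.

## 3 Analytical approximation

We recall the two steps of Mor and Carmon's approximation.

### 3.1 Expected kernel approximation

Substitute $w_y=\sum_j\beta_{y[j]}x_j$ in (1), and replace the kernel matrix by its expectation

$$
G_{[j,j']}=\|\mu_{y_j}\|^2\,\mathbb 1_{\{y_j=y_{j'}\}}+\sigma^2d\,\mathbb 1_{\{j=j'\}}.
$$

This matrix is positive definite and has one diagonal block per class. For $\theta=(\beta_1,\dots,\beta_c,b)$, define the score vectors $z_j(\theta)\in\mathbb R^c$ and the margins by

$$
z_j(\theta)_{[y]}=(G\beta_y)_{[j]}+b_{[y]},\qquad
m_{jk}(\theta)=z_j(\theta)_{[y_j]}-z_j(\theta)_{[k]}.
$$

Both are linear in $\theta$. With $\langle\theta,\theta'\rangle=\sum_y\beta_y^\top G\beta'_y+\rho\,b^\top b'$, the approximate MA problem is

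$$
\min_\theta\ F(\theta):=\langle\theta,\theta\rangle
\quad\text{subject to}\quad
m_{jk}(\theta)\ge\delta_{y_j}\quad(j\in[N],\ k\ne y_j).
\tag{3}
$$

We say that $\theta$ has *class coefficients* $\alpha$ if $\beta_{y[j]}=\alpha_{y[y_j]}$ for all $y$ and $j$. Its predictor is then $w_y=\sum_i\alpha_{y[i]}\bar x_i$. Each row of the $i$-th block of $G$ sums to $N_i\xi_i$, so such a $\theta$ satisfies

$$
z_j(\theta)_{[y]}=N_i\xi_i\,\alpha_{y[i]}+b_{[y]}\ \text{ when } y_j=i,
\qquad
F(\theta)=\sum_{y,i}N_i^2\xi_i\,\alpha_{y[i]}^2+\rho\|b\|^2.
\tag{4}
$$

### 3.2 Expected score statistics approximation

For $\theta$ with class coefficients $\alpha$, and classes $k,l\ne y$, the expected score statistics are

$$
\hat\nu^{(y)}_{[k]}=\frac{N_y\|\mu_y\|^2(\alpha_{y[y]}-\alpha_{k[y]})+b_{[y]}-b_{[k]}}{\sigma},
\qquad
\hat\Sigma^{(y)}_{[k,l]}=\sum_iN_i^2\xi_i(\alpha_{y[i]}-\alpha_{k[i]})(\alpha_{y[i]}-\alpha_{l[i]}).
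\tag{5}
$$

The model estimates the error on class $y$ by $1-\mathbb P(\mathcal N(\hat\nu^{(y)},\hat\Sigma^{(y)})\ge0)$. It measures worst-class performance by

$$
\mathcal E(\theta)=\max_{y,\ k\ne y}Q\Big(\hat\nu^{(y)}_{[k]}\Big/\sqrt{\hat\Sigma^{(y)}_{[k,k]}}\Big),
$$

where $Q$ is the standard Gaussian tail function.

## 4 Analysis of the class balancing methods

### 4.1 Margin adjustment and maximum margin

Our main result is the following (see Appendix A.1 for the proof).

**Theorem 4.1.** *Let $\delta\in(0,\infty)^c$ and $\rho\in[0,\infty]$. Let $\tilde\theta$ have bias and class coefficients*

$$
\tilde b_{[y]}=\frac{\sum_{l=1}^c\big(\frac{\delta_y}{\xi_y}-\frac{\delta_l}{\xi_l}\big)}{c(M+\rho)},
\qquad
\tilde\alpha_{y[i]}=\frac{\delta_i}{N_i\xi_i}\Big(\mathbb 1_{\{i=y\}}-\frac1c\Big)-\frac{\tilde b_{[y]}}{N_i\xi_i}.
\tag{6}
$$

*(i) Among the points that meet every constraint of (3) with equality, $\tilde\theta$ is the unique minimizer of $F$.*

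*(ii) The point $\tilde\theta$ solves (3) if and only if*

$$
\delta_i+c\,\tilde b_{[k]}\ge0\qquad\text{for all } i\ne k.
\tag{7}
$$

*In that case it is the unique solution, so the approximate MA predictor is $\tilde w_y=\sum_i\tilde\alpha_{y[i]}\bar x_i$ with bias $\tilde b$.*

Formula (6) is Mor and Carmon's. Their displayed statement starts the bias sum at $y$, a misprint that does not occur in their appendix. Part (i) is what their derivation establishes, and part (ii) determines when the conclusion they state follows.

**Why the formula holds.** The proof shows that every $\theta$ satisfies

$$
F(\theta)=F(\tilde\theta)+F(\theta-\tilde\theta)
+2\sum_{j}\sum_{k\ne y_j}\big(-\tilde\alpha_{k[y_j]}\big)\big(m_{jk}(\theta)-\delta_{y_j}\big).
\tag{8}
$$

Condition (7) says that all the weights $-\tilde\alpha_{k[y_j]}$ are nonnegative. Equivalently, no classifier vector puts a positive coefficient on the examples of another class.

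**A counterexample to the unrestricted statement.** Take $c=3$, $N_i=2$, $\|\mu_i\|^2=\frac12$ and $\sigma^2d=1$, so that $\xi_i=1$. With $\rho=1$ and $\delta=(3,3,27)$, formula (6) gives

$$
\tilde b=(-2,-2,4),\qquad \tilde\alpha_{2[1]}=\tfrac12,\qquad F(\tilde\theta)=402.
$$

Replace $\tilde\alpha_{2[1]}$ by $0$. The score vector of each class 1 example changes from $(2,-1,-1)$ to $(2,-2,-1)$, and no other score changes. The new point is feasible and has objective $401$.

More generally, for $\rho<\infty$ we have

$$
(M+\rho)\big(\delta_i+c\,\tilde b_{[k]}\big)=\rho\delta_i+\frac{c\,\delta_k}{\xi_k}+\sum_{l=1}^c\frac{\delta_i-\delta_l}{\xi_l}.
\tag{9}
$$

Hence, on every instance with $c\ge3$ and $\rho<\infty$, a large enough third margin violates (7). The common tuning $\delta_i=N_i^{-\gamma}$ can violate it as well. For class sizes $(1,25,100)$, $\gamma=\frac12$, $\rho=1$ and $(i,k)=(3,1)$, the right side of (9) tends to $-0.3$ under (2).

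**When the condition holds.** For finite $\rho$, Mor and Carmon recommend the margins

$$
\delta_i^\star=\frac{\xi_i}{\|\mu_i\|^2+2/(M+\rho)}.
$$

The next result covers this choice and their other principal cases (see Appendix B.1 for the proof).

**Proposition 4.2.** *Condition (7) holds if $\rho=\infty$, if $c=2$, or if $\delta=\mathbf 1$. Under (2), it also holds for $\delta=\delta^\star$ and every finite $\rho$ once $\sqrt d\ge\frac c2\,(\max_iN_i)(\max_is_i)$.*

**The error formula.** The closed-form error approximation follows by substitution, as in Mor and Carmon's Appendix D.1. Fix $y$ and put

$$
h_k=\tilde b_{[y]}-\tilde b_{[k]}=\frac{\delta_y/\xi_y-\delta_k/\xi_k}{M+\rho}.
$$

Then $N_i\xi_i(\tilde\alpha_{y[i]}-\tilde\alpha_{k[i]})=\delta_i(\mathbb 1_{\{i=y\}}-\mathbb 1_{\{i=k\}})-h_k$, and (5) becomes

$$
\hat\nu^{(y)}_{[k]}=\frac1\sigma\Big(\frac{\|\mu_y\|^2}{\xi_y}(\delta_y-h_k)+h_k\Big),
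\qquad
\hat\Sigma^{(y)}_{[k,l]}=\frac{\delta_y^2}{\xi_y}+\frac{\delta_k^2}{\xi_k}\mathbb 1_{\{k=l\}}-(M+2\rho)h_kh_l.
$$

For $\rho=\infty$, the terms containing $h$ are absent.

### 4.2 Margins that violate the sign condition

Let

$$
C_i=\{t\in\mathbb R^c:\ t_{[i]}-t_{[k]}\ge\delta_i\text{ for all }k\ne i\}
$$

be the set of admissible score vectors for class $i$, and let $P_i$ be the Euclidean projection onto it. These projections describe the solution for arbitrary margins (see Appendix B.2 for the proof).

**Proposition 4.3.** *Let $\delta\in(0,\infty)^c$ and $0<\rho<\infty$. The map*

$$
T(b)=\frac1{M+\rho}\sum_i\frac{P_i(b)}{\xi_i}
$$

*has a unique fixed point $b^\circ$. The unique solution $\theta^\circ$ of (3) has bias $b^\circ$ and class coefficients $\alpha^\circ_{y[i]}=(P_i(b^\circ)-b^\circ)_{[y]}/(N_i\xi_i)$. Moreover, $\mathbf 1^\top b^\circ=0$ and $T(0)=\tilde b$.*

Thus the closed-form bias is the first step of a fixed-point iteration. In high dimension, the margins for which the closed form is wrong perform as badly as possible (see Appendix B.3 for the proof).

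**Proposition 4.4.** *Fix $0<\rho<\infty$ and let $d\to\infty$ under (2). Then $\mathcal E(\theta^\circ)\to1$ and $\mathcal E(\tilde\theta)\to1$, uniformly over the margins that violate (7). Consequently,*

$$
\sup_{\delta\in(0,\infty)^c}\big|\mathcal E(\theta^\circ)-\mathcal E(\tilde\theta)\big|\to0.
$$

One may therefore still use (6) to optimize the limit of $\mathcal E$ over all positive margins, including margins that depend on $d$.

### 4.3 Class dependent temperature

The CDT formula (Theorem 4.5 of Mor and Carmon) holds exactly as published (see Appendix A.2 for the proof).

**Theorem 4.5.** *For $\rho=\infty$ and every $\delta\in(0,\infty)^c$, the expected kernel CDT problem has a unique solution. Its class coefficients are*

$$
\tilde\alpha^{\rm cdt}_{y[i]}=\frac{\delta_i}{N_i\xi_i}\Big(\mathbb 1_{\{i=y\}}-\frac{\delta_y\delta_i}{\|\delta\|^2}\Big).
$$

## 5 Discussion

**The original derivation.** The model and both closed forms are due to Mor and Carmon (2025). Their MA proof (Proposition A.3 and Appendix C.1 there) first shows by permutation symmetry that the coefficients are constant on classes. It then imposes equality in the constraints, eliminates the off-diagonal coefficients, and differentiates in the diagonal ones. A separate lemma shows that the biases sum to zero, and a second round of substitution and differentiation finds them. Identity (8) replaces all of these steps. It compares $\tilde\theta$ with an arbitrary point of the unreduced problem, so symmetry and centering come out as consequences.

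**Margin maximization and interpolation.** The idea of certifying an interpolating solution by the signs of its coefficients is not new. For two classes it appears in Muthukumar et al. (2021), and Hsu et al. (2021, Lemma 1) prove an equivalence.

The closest result is Theorem 1 of Wang et al. (2021). It shows, through a reparameterization of the dual, that the bias-free multiclass SVM with unit margins interpolates simplex-encoded labels under a strict sign condition. One could apply it here by appending a constant feature, rescaling the examples and inverting the resulting kernel. That route gives the sufficiency in Theorem 4.1(ii) when $\rho>0$ and (7) is strict. Our proof needs neither that theorem nor the reduction, and it also covers necessity, equality in (7) and $\rho=0$.

Identity (8) is an instance of the classical Karush–Kuhn–Tucker certificate for a convex quadratic program. It is short here because the multipliers are the negated off-class coefficients, and because the bias in (6) is a shrunken weighted mean of the target score vectors.

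**Simplex encodings.** The target score vectors in Appendix A.1 are rescaled simplex codes (see Mroueh et al., 2012). Those in Appendix A.2 are, after replacing each $\delta_i$ by $1/\delta_i$, the encoding that Behnia et al. (2023) use for CDT with unconstrained features.

**Limitations and future work.** Like the theorems they reprove, our results concern the expected kernel problem. They do not bound the difference between its predictions and the test error of the predictor trained on the random kernel. When (7) fails, we describe the solution by a fixed point rather than a closed form, and we do so only for $\rho>0$. It would be useful to find an equally explicit sign condition for non-orthogonal class means.

## References

T. Behnia, G. R. Kini, V. Vakilian and C. Thrampoulidis. On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. *AISTATS*, 2023. arXiv:2303.07608.

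D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021. arXiv:2009.10670.

G. R. Kini, O. Paraskevas, S. Oymak and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*, 2021. arXiv:2103.01550.

A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit and S. Kumar. Long-tail learning via logit adjustment. *ICLR*, 2021.

E. Mor and Y. Carmon. An analytical model for overparameterized learning under class imbalance. *Transactions on Machine Learning Research*, 2025. arXiv:2503.05289.

Y. Mroueh, T. Poggio, L. Rosasco and J.-J. Slotine. Multiclass learning with simplex coding. *NeurIPS*, 2012. arXiv:1209.1360.

V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *Journal of Machine Learning Research*, 2021. arXiv:2005.08054.

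D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 2018.

K. Wang, V. Muthukumar and C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. *NeurIPS*, 2021. arXiv:2106.10865.

H.-J. Ye, H.-Y. Chen, D.-C. Zhan and W.-L. Chao. Identifying and compensating for feature deviation in imbalanced deep learning. arXiv:2001.01385, 2020.

# Appendix

## A Methods analysis

### A.1 Margin adjustment

*Proof of Theorem 4.1.* Let $t_i=\delta_i(e_i-\frac1c\mathbf 1)$ and $a_i=(\tilde\alpha_{1[i]},\dots,\tilde\alpha_{c[i]})$. In vector form, (6) reads

$$
\tilde b=\frac1{M+\rho}\sum_i\frac{t_i}{\xi_i},\qquad a_i=\frac{t_i-\tilde b}{N_i\xi_i}.
\tag{10}
$$

Therefore

$$
z_j(\tilde\theta)=t_{y_j},\qquad \sum_ja_{y_j}=\rho\,\tilde b,\qquad \mathbf 1^\top a_i=0.
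\tag{11}
$$

The first equation is (4). The second is $\sum_i(t_i-\tilde b)/\xi_i=(M+\rho)\tilde b-M\tilde b$; we omit it when $\rho=\infty$, where $b=0$ makes it unnecessary. The third holds because the entries of every $t_i$ sum to zero.

By the first equation, $\tilde\theta$ meets every constraint with equality. By the second and then the third, every $\theta$ satisfies

$$
\langle\tilde\theta,\theta\rangle
=\sum_ja_{y_j}^\top\big(z_j(\theta)-b\big)+\rho\,\tilde b^\top b
=\sum_ja_{y_j}^\top z_j(\theta)
=\sum_j\sum_{k\ne y_j}\big(-\tilde\alpha_{k[y_j]}\big)\,m_{jk}(\theta).
\tag{12}
$$

Substituting this in $F(\theta)=F(\tilde\theta)+F(\theta-\tilde\theta)+2\langle\tilde\theta,\theta-\tilde\theta\rangle$ gives (8).

*Optimality.* For $k\ne i$, the weight in (8) is $-\tilde\alpha_{k[i]}=(\delta_i+c\tilde b_{[k]})/(cN_i\xi_i)$. The double sum in (8) vanishes if all constraints are tight at $\theta$. It is nonnegative if $\theta$ is feasible and (7) holds. In both cases $F(\theta)\ge F(\tilde\theta)+F(\theta-\tilde\theta)$, so $\tilde\theta$ is a minimizer.

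*Uniqueness.* In both cases, any minimizer $\theta$ has $F(\theta-\tilde\theta)=0$. For $\rho>0$ this means $\theta=\tilde\theta$. For $\rho=0$ it means $\beta=\tilde\beta$. Feasibility then gives $(b-\tilde b)_{[i]}\ge(b-\tilde b)_{[k]}$ for all $i\ne k$, so $b-\tilde b$ is a multiple of $\mathbf 1$.

*Necessity.* If (7) fails, then $\tilde\alpha_{k[i]}>0$ for some $k\ne i$. Replace this coefficient by $0$. By (4), $F$ strictly decreases, and the only change in the scores is that the wrong class $k$ scores lower on the examples of class $i$. The new point is feasible, so $\tilde\theta$ does not solve (3). ∎

### A.2 CDT

*Proof of Theorem 4.5.* Here $b=0$, and the constraints are

$$
m'_{jk}(\theta):=\frac{z_j(\theta)_{[y_j]}}{\delta_{y_j}}-\frac{z_j(\theta)_{[k]}}{\delta_k}\ge1.
$$

Let $\tilde\theta$ have the stated class coefficients, and put $a_i=(\tilde\alpha^{\rm cdt}_{1[i]},\dots,\tilde\alpha^{\rm cdt}_{c[i]})$. If $y_j=i$, then (4) gives $z_j(\tilde\theta)_{[k]}/\delta_k=\mathbb 1_{\{k=i\}}-\delta_i^2/\|\delta\|^2$. Hence all constraints are tight at $\tilde\theta$. Since $\delta^\top a_i=0$,

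$$
\langle\tilde\theta,\theta\rangle=\sum_ja_{y_j}^\top z_j(\theta)
=\sum_j\sum_{k\ne y_j}\big(-\delta_k\tilde\alpha^{\rm cdt}_{k[y_j]}\big)\,m'_{jk}(\theta).
$$

All these weights are positive. Every feasible $\theta$ therefore satisfies $\langle\tilde\theta,\theta-\tilde\theta\rangle\ge0$, and so $F(\theta)\ge F(\tilde\theta)+F(\theta-\tilde\theta)$. The last term is positive unless $\theta=\tilde\theta$. ∎

## B The sign condition

### B.1 Cases in which it holds

*Proof of Proposition 4.2.* If $\rho=\infty$, then $\tilde b=0$ and (7) is immediate. Suppose $\rho<\infty$. The right side of (9) equals $\rho\delta_i+(\delta_i+\delta_k)/\xi_k$ when $c=2$, and it equals $\rho+c/\xi_k$ when $\delta=\mathbf 1$. Both are positive.

For $\delta=\delta^\star$, put $L=M+\rho$ and $\kappa=\max_l\|\mu_l\|^2$. Every ratio $\delta_l^\star/\xi_l$ lies in $\big[\frac L{L\kappa+2},\frac L2\big]$. Hence, by (6),

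$$
\delta_i^\star+c\,\tilde b_{[k]}\ \ge\ \frac{L\xi_i}{L\kappa+2}+c\Big(\frac1{L\kappa+2}-\frac12\Big)=\frac{L\,(\xi_i-c\kappa/2)}{L\kappa+2}.
$$

Under (2) we have $\xi_i\ge1/N_i$ and $\kappa=\max_ls_l/\sqrt d$. The assumed bound on $d$ makes the right side nonnegative. ∎

### B.2 The solution for arbitrary margins

We use two standard facts about the Euclidean projection $P$ onto a nonempty closed convex set $C$. It is 1-Lipschitz, and a point $p\in C$ equals $P(b)$ if and only if $(p-b)^\top(t-p)\ge0$ for all $t\in C$.

*Proof of Proposition 4.3.* The map $T$ is Lipschitz with constant $M/(M+\rho)<1$, so it has a unique fixed point $b^\circ$. Put $t_i^\circ=P_i(b^\circ)$ and $a_i^\circ=(t_i^\circ-b^\circ)/(N_i\xi_i)$, and let $\theta^\circ$ have the stated bias and class coefficients.

The vectors $t_i^\circ,b^\circ,a_i^\circ$ satisfy the relations (10). The first two equations of (11) and the first two equalities of (12) use only those relations, so they hold for $\theta^\circ$. Thus $z_j(\theta^\circ)=t^\circ_{y_j}\in C_{y_j}$, and $\theta^\circ$ is feasible. Any feasible $\theta$ has $z_j(\theta)\in C_{y_j}$, so the projection inequality gives

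$$
\langle\theta^\circ,\theta-\theta^\circ\rangle=\sum_j(a^\circ_{y_j})^\top\big(z_j(\theta)-t^\circ_{y_j}\big)\ge0.
$$

Hence $F(\theta)\ge F(\theta^\circ)+F(\theta-\theta^\circ)$, which proves optimality and uniqueness.

Each $C_i$ is invariant under adding multiples of $\mathbf 1$, so the projection inequality gives $\mathbf 1^\top a_i^\circ=0$. Since $\rho b^\circ=\sum_ja^\circ_{y_j}$, we obtain $\mathbf 1^\top b^\circ=0$.

Finally, the vector $t_i$ of Appendix A.1 lies in $C_i$, and every $t\in C_i$ satisfies

$$
t_i^\top(t-t_i)=\frac{\delta_i}c\sum_{k\ne i}\big(t_{[i]}-t_{[k]}-\delta_i\big)\ge0.
$$

So $P_i(0)=t_i$, and (10) gives $T(0)=\tilde b$. ∎

### B.3 The limiting error

*Proof of Proposition 4.4.* Implicit constants depend only on $c$, $\rho$, the $N_i$ and the $s_i$. Under (2), each $\xi_i$ lies in $[1/N_i,\ s_i+1/N_i]$.

Suppose that $\delta$ violates (7). Let $\theta$ be either $\tilde\theta$ or $\theta^\circ$, with class coefficients $\alpha$ and bias $b$, and put $r=\|b\|$. In both cases $\mathbf 1^\top b=0$. In both cases we also have $\|\tilde b\|\le2r$, because $\|\tilde b-b^\circ\|=\|T(0)-T(b^\circ)\|\le\|b^\circ\|$.

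Failure of (7) gives $0<\delta_i<c\|\tilde b\|\le2cr$ for some $i$. By (6),

$$
\frac{\delta_l}{\xi_l}=\frac{\delta_i}{\xi_i}+(M+\rho)\big(\tilde b_{[l]}-\tilde b_{[i]}\big),
$$

so every $\delta_l$ is $O(r)$. Since $t_l\in C_l$, we have $\|P_l(b)-b\|\le\|t_l-b\|=O(r)$. Thus every entry of $\alpha$ is $O(r)$, for either choice of $\theta$.

Let $y$ and $k$ index the smallest and the largest entries of $b$. Since these entries of $b$ lie on opposite sides of zero, $b_{[k]}-b_{[y]}\ge\max_l|b_{[l]}|\ge r/\sqrt c$. Feasibility and (4) then force $\alpha_{y[y]}>\alpha_{k[y]}$. From (2) and (5),

$$
\hat\nu^{(y)}_{[k]}\le O(r)-r\sqrt{d/c},\qquad 0<\hat\Sigma^{(y)}_{[k,k]}=O(r^2).
$$

Hence $\hat\nu^{(y)}_{[k]}\big/\sqrt{\hat\Sigma^{(y)}_{[k,k]}}\to-\infty$ and $\mathcal E(\theta)\to1$, uniformly over such $\delta$. For every other $\delta$, Theorem 4.1 gives $\theta^\circ=\tilde\theta$, which proves the last claim. ∎
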